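\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\polar}{polar}
\DeclareMathOperator{\TV}{TV}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{Accelerated Compositional Muon Optimizer with\\ Optimal Rates in the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muon is designed for objectives that are smooth in the spectral norm, and on this class Nesterov acceleration is impossible in high dimension. We show that compositional structure removes the obstruction, and that a Lipschitz Hessian removes it for every objective. Our methods replace the polar factor in Muon by a regularized one whose successive changes have a polylogarithmic sum of squares in operator norm. For federated compositional problems with convex outer functions, they reach nuclear gradient norm $\epsilon$ with $\tO(\sqrt{\rho(\rho+L)}\,\epsilon^{-2})$ gradient evaluations, where $\rho$ and $L$ are the curvatures due to the inner and outer functions. The bound for Muon is $O((\rho+L)\epsilon^{-2})$. With a Lipschitz Hessian, they need $\tO(\epsilon^{-7/4})$ evaluations on non-convex objectives and converge at rate $\tO(T^{-2})$ on convex ones. For affine inner maps into a space of cotype $q$, the convex rate is $\tO(T^{-1-2/q})$. All constants are measured in the spectral norm, and the matrix size enters only through logarithms. These rates are optimal up to logarithms among deterministic first-order methods. With stochastic oracles, both non-convex bounds hold as communication complexities, using $\tO(\epsilon^{-3})$ samples per client.
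\end{abstract}

\section{Introduction}

In many federated tasks the objective of client $k$ is a composition $f^k(g^k(W))$. In robust federated learning, $g^k$ is the loss of the client and $f^k$ is a convex risk function \cite{huang21}. In meta learning, $g^k$ is an adaptation step. Supervised training has the same form, with $g^k$ the outputs of a network and $f^k$ the loss.

When $W$ is a weight matrix, the sensitivity of the network is naturally measured in the spectral norm \cite{large24}. Muon \cite{jordan24} is adapted to this norm, since it moves along the polar factor of its momentum. Yan and Huang \cite{yan26} recently brought Muon to federated compositional problems, in order to exploit the matrix structure that earlier compositional methods ignore. Their FedCoMuon-VR finds an $\epsilon$-stationary point with $O(\epsilon^{-3})$ samples per client and $O(\epsilon^{-3})$ communication rounds. Its analysis uses the Frobenius norm and has polynomial factors in the matrix width, so it leaves open what the two structures yield together.

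The spectral norm has a known cost. On smooth convex objectives, Muon with weight decay is a Frank--Wolfe method \cite{pethick25} and converges at rate $1/T$. Guzm\'an and Nemirovski \cite{guzman15} proved that in high dimension no first-order method improves on this by more than a logarithm. Euclidean accelerated methods remain available, but converting their guarantees loses a power of the matrix size. This leads to the following question:
\textit{Can compositional structure restore acceleration in the geometry of Muon, without a polynomial price in the matrix size?}

We show that it can, and that the same mechanism works beyond compositions. Our contributions are as follows; see also Table~\ref{tab:rates}.

\begin{itemize}
\item We introduce a \emph{stable orthogonalization} of the momentum. It is aligned with the gradients as well as the polar factor is. In addition, every slowly varying Hessian, and every slowly varying Jacobian into a Euclidean space, sees only polylogarithmic total squared movement of its output. The algorithm never estimates these derivatives.
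\item For problems with convex outer functions, we reduce the dependence on the ratio $L/\rho$ of outer to inner curvature from linear to square root. For general inner norms, we show that the best convex rate is determined by the cotype of the norm.
\item For every objective with a Lipschitz Hessian, we obtain the rates $\tO(T^{-2})$ (convex) and $\tO(\epsilon^{-7/4})$ (non-convex) from gradients alone. To our knowledge these are new even for the $\ell_\infty$ norm.
\item We give matching lower bounds. We also show that in the stochastic setting of \cite{yan26} the savings in communication are compatible with $\tO(\epsilon^{-3})$ samples per client.
\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Structure & Criterion & Muon & This paper\\
\midrule
convex $f^k$, Euclidean inner norm & $\|\nabla F\|_*\le\epsilon$ & $(\rho+L)\Delta\epsilon^{-2}$ & $\sqrt{\rho(\rho+L)}\,\Delta\epsilon^{-2}$\\
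Lipschitz Hessian & $\|\nabla F\|_*\le\epsilon$ & $L_F\Delta\epsilon^{-2}$ & $L_F^{1/2}L_H^{1/4}\Delta\epsilon^{-7/4}$\\
convex $F$, Lipschitz Hessian & gap $\le\epsilon$ & $L_FR^2/\epsilon$ & $\sqrt{(L_FR^2+L_HR^3)/\epsilon}$\\
convex $f^k$, affine $g^k$, cotype $q$ & gap $\le\epsilon$ & $LR^2/\epsilon$ & $(LR^2/\epsilon)^{q/(q+2)}$\\
\bottomrule
\end{tabular}
\caption{Gradient evaluations, up to logarithms and the cotype constant. The gap is measured on a spectral ball of radius $R$. In each row the smaller of the two bounds is optimal.}
\label{tab:rates}
\end{table}

\section{Related Work}

\subsection{Federated Compositional Optimization}
Averages of client-wise compositions were studied in \cite{huang21,gao22}. Huang \cite{huang22} obtained $\tO(\epsilon^{-3})$ samples and $\tO(\epsilon^{-2})$ rounds in Euclidean geometry, and \cite{yan26} added orthogonalized momentum. In Euclidean geometry, a convex outer function or weak convexity is known to permit acceleration \cite{drus19,carmon18}. Those methods add a strongly convex proximal term. On the spectral unit ball, a $1$-strongly convex function has range at least of the order of the matrix width, so the argument does not transfer.

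\subsection{Muon-Based and Adaptive Optimization}
The standard rates of Muon are derived in \cite{pethick25,kovalev25a}, and federated variants include \cite{takezawa25,qian26,bystrov26}. Adaptive preconditioning gives accelerated rates when one fixed diagonal or one-sided matrix dominates the Hessian everywhere \cite{ene21,kovalev25b,xie25}. Those rates depend on the trace of that matrix, which can exceed the spectral smoothness constant by a factor of the order of the width. For one-sided matrices this happens already for $\|We_1\|_2^2+\|W^\top e_1\|_2^2$.

The closest algorithm to ours is that of Ene, Nguyen and Vladu \cite{ene21}, who grow a diagonal preconditioner multiplicatively with the movement of the iterates. Our update is a two-sided matrix version of theirs. Xie et al.\ \cite{xie25} bound a related sum of noncommuting preconditioner increments. Our two-sided form is suggested by the noncommutative Grothendieck inequality \cite{pisier12}, although the proofs do not use that inequality. Random signs and Banach space geometry appear in online learning in \cite{foster17}. The new step here is to control the movement in operator norm and transfer this control to curvature that changes along the trajectory. No fixed dominating matrix is then needed.

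\subsection{Acceleration and Lower Bounds}
Area convexity avoids the $\ell_\infty$ obstruction for explicitly given bilinear games \cite{sherman17,jt23}. With a Hessian oracle, contracting Newton methods attain $T^{-2}$ in any norm \cite{doikov20}. In Euclidean geometry the first-order rate $\epsilon^{-7/4}$ is due to \cite{carmon17,li23}. Our second algorithm uses the online-to-non-convex conversion of \cite{cutkosky23}, with an extrapolated query point as in \cite{patitucci25}.

Our convex lower bounds adapt the construction of \cite{guzman15}. Our non-convex lower bounds use Euclidean chains, and we claim no novelty for them. Such chains appear in \cite{carmon21,zhougu19}, and to our knowledge the exponent $7/4$ was first reached, with a chain of blocks, in \cite{zhou26}. We include proofs that cover our exact classes.

\paragraph{Notation.}
Matrices have size $m\times n$ with $n\le m$, and $N=m+n$. The spectral, nuclear and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$. Let $\B=\{Z:\|Z\|\le1\}$. If $M=U\Sigma V^\top$ is a compact SVD, then $\polar(M)=UV^\top$, so $\ip{M}{\polar(M)}=\|M\|_*$. The space $\R^d$ carries an \emph{inner norm} $|\cdot|$ with dual $|\cdot|_*$. For a linear map $J:\R^{m\times n}\to\R^d$ and a bilinear form $H$, put $\|J\|=\max_{X\in\B}|JX|$ and $\|H\|=\max_{X,X'\in\B}H[X,X']$. The $\varepsilon_t$ are independent uniform signs. The notation $\tO$ hides powers of logarithms of all parameters, including $N$.

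\section{Preliminaries}

We consider the matrix-wise compositional problem of \cite{yan26}:
\begin{equation}\label{eq:problem}
\min_{W\in\R^{m\times n}}F(W)=\frac1K\sum_{k=1}^Kf^k\bigl(g^k(W)\bigr),\qquad g^k:\R^{m\times n}\to\R^d,\quad f^k:\R^d\to\R .
\end{equation}
Each theorem states which assumptions it uses. None restricts the heterogeneity of the clients beyond the bounds below.

\begin{assumption}[Initial gap]\label{as:gap}
The starting point satisfies $F(W^{\rm init})-\inf F\le\Delta$.
\end{assumption}

\begin{assumption}[Compositional smoothness]\label{as:smooth}
For all $k,W,W',y,y'$,
\begin{align*}
\|\nabla g^k(W)\|&\le C_g, & \|\nabla g^k(W)-\nabla g^k(W')\|&\le L_g\|W-W'\|,\\
|\nabla f^k(y)|_*&\le C_f, & |\nabla f^k(y)-\nabla f^k(y')|_*&\le L_f|y-y'| .
\end{align*}
The inner norm has cotype $q\in[2,\infty]$ with constant $c_q$. That is, $(\sum_t|y_t|^q)^{1/q}\le c_q(\E|\sum_t\varepsilon_ty_t|^2)^{1/2}$ for every finite family $(y_t)$.
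\end{assumption}

We write
\[
\rho=C_fL_g,\qquad L=C_g^2L_f ,
\]
so that $\|\nabla F(W)-\nabla F(W')\|_*\le(\rho+L)\|W-W'\|$. The main case is the Euclidean inner norm, for which $q=2$ and $c_q=1$. The Frobenius assumptions of \cite{yan26} imply Assumption~\ref{as:smooth} with $C_g$ and $L_g$ multiplied by at most $\sqrt n$ and $n$. Our criterion $\|\nabla F\|_*\le\epsilon$ implies theirs.

In a \emph{round}, the server broadcasts a point $Y$, each client returns an estimate of its gradient at $Y$, and the server averages these into $G$. A run is \emph{$\delta$-accurate} if $\|G-\nabla F(Y)\|_*\le\delta$ in every round. Exact gradients are $\delta$-accurate for every $\delta>0$. Section~\ref{sec:samples} treats stochastic oracles.

Models with several layers are covered by placing the layers on the diagonal of a block matrix. Blocks of size $1\times1$ give the $\ell_\infty$ norm.

\section{Accelerated Compositional Muon Methods}

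\subsection{Stable Orthogonalization}

Let $M_t=\sum_{s\le t}w_sG_s$ be the momentum. The Muon direction $Z_t=-\polar(M_t)$ satisfies $\sum_tw_t\ip{G_t}{Z_t}\le-\|M_T\|_*$, but it may reverse at every step. An accelerated method queries the gradient at a point predicted from $Z_{t-1}$, and it pays for the curvature along the prediction error $D_t=Z_t-Z_{t-1}$. Algorithm~\ref{alg:orth} keeps these errors small by stiffening the row and column directions in which $Z_t$ has already changed.

\begin{algorithm}[ht]
\caption{Stable Orthogonalization}\label{alg:orth}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T\ge1$ and $\delta>0$.
\STATE \textbf{Initialize:} $M_0=Z_0=0$, $P_0=\mu I_m$, $Q_0=\mu I_n$, where $\mu=\delta/(2N)$.
\FOR{$t=1,\dots,T$}
\STATE Receive $(w_t,G_t)$ and set $M_t=M_{t-1}+w_tG_t$;
\STATE Let $\Theta_t(Z)=\ip{M_t}{Z}+\tr(Z^\top P_{t-1}Z)+\tr(ZQ_{t-1}Z^\top)$;
\STATE Return any $Z_t\in\B$ with $\max_{Z\in\B}\ip{\nabla\Theta_t(Z_t)}{Z_t-Z}\le(\tr P_{t-1}+\tr Q_{t-1})/(2T)$;
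\STATE $D_t=Z_t-Z_{t-1}$;
\STATE $P_t=P_{t-1}+\frac14P_{t-1}^{1/2}D_tD_t^\top P_{t-1}^{1/2}$, \quad $Q_t=Q_{t-1}+\frac14Q_{t-1}^{1/2}D_t^\top D_tQ_{t-1}^{1/2}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

The exact minimizer of $\Theta_t$ on $\B$ is a valid choice of $Z_t$. Without the quadratic terms, $-\polar(M_t)$ would be a minimizer. Since $\Theta_t$ is $2(\tr P_{t-1}+\tr Q_{t-1})$-smooth in the spectral norm, $O(T)$ Frank--Wolfe steps reach the stated tolerance \cite[Theorem~2]{jaggi13}. Each such step is one polar factor at the server and needs neither data nor communication.

\subsection{AcCoMuon Algorithm}

Algorithm~\ref{alg:wd} is Muon with weight decay toward a center $W_0$, with the stable direction in place of the polar factor. Its two sequences follow the usual three-point form of Nesterov's method \cite{auslender06}. We call one execution an \emph{epoch}.

\begin{algorithm}[ht]
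\caption{AcCoMuon (one epoch)}\label{alg:wd}
\begin{algorithmic}[1]
\STATE \textbf{Input:} center $W_0$, radius $r$, length $T$, tolerance $\delta$. Start a new copy of Algorithm~\ref{alg:orth}.
\FOR{$t=1,\dots,T$}
\STATE $\gamma_t=2/(t+1)$ and $Y_t=(1-\gamma_t)W_{t-1}+\gamma_t(W_0+rZ_{t-1})$;
\STATE Obtain $G_t$ from a round at $Y_t$, and $Z_t$ from Algorithm~\ref{alg:orth} with $w_t=2t/(T(T+1))$;
\STATE $W_t=(1-\gamma_t)W_{t-1}+\gamma_t(W_0+rZ_t)$;
\ENDFOR
\STATE \textbf{Output:} $W_T$ and $M_T$.
\end{algorithmic}
\end{algorithm}

\subsection{AcCoMuon-MP Algorithm}

When no convexity is available, we drop the weight decay and query the predicted midpoint of the next step. This gives Algorithm~\ref{alg:mp}.

\begin{algorithm}[ht]
\caption{AcCoMuon-MP (one epoch)}\label{alg:mp}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $W_0$, $r$, $T$, $\delta$. Set $\eta=r/T$ and start a new copy of Algorithm~\ref{alg:orth}.
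\FOR{$t=1,\dots,T$}
\STATE $Y_t=W_{t-1}+\frac\eta2Z_{t-1}$;
\STATE Obtain $G_t$ from a round at $Y_t$, and $Z_t$ from Algorithm~\ref{alg:orth} with $w_t=1/T$;
\STATE $W_t=W_{t-1}+\eta Z_t$;
\ENDFOR
\STATE \textbf{Output:} $W_T$, $M_T$ and $\bar Y=\frac1T\sum_tY_t$.
\end{algorithmic}
\end{algorithm}

When several epochs are run, the first is centered at $W^{\rm init}$ and each later one at the preceding $W_T$.

\section{Convergence Analysis}

The proofs are in the Appendix. Given a bound $\Gamma$ on the nuclear norms of the true gradients at the query points, put
\begin{equation}\label{eq:Lambda}
\Lambda=2(1+\ln N)\Bigl(4+\ln\bigl(4N(2+\Gamma/\delta)\bigr)\Bigr)^2 .
\end{equation}
The matrix size enters our round bounds only through $\Lambda$.

\begin{proposition}\label{prop:orth}
Let $w_t\ge0$ sum to one, and let $\|G_t\|_*\le\Gamma+\delta$. The $G_t$ may depend arbitrarily on earlier outputs. Then Algorithm~\ref{alg:orth} satisfies
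\begin{align}
\sum_{t=1}^Tw_t\ip{G_t}{Z_t}&\le-\|M_T\|_*+\delta,\label{eq:align}\\
\E_\varepsilon\Bigl\|\sum_{t=s}^T\varepsilon_tD_t\Bigr\|^2&\le\Lambda\qquad(1\le s\le T).\label{eq:stable}
\end{align}
\end{proposition}

The signs in \eqref{eq:stable} belong to the analysis and are drawn after the run.

\subsection{Convergence Properties of AcCoMuon}

\begin{assumption}[Convex outer functions]\label{as:cvx}
Every $f^k$ is convex.
\end{assumption}

\begin{assumption}[Lipschitz Hessian]\label{as:hess}
$F$ is twice differentiable, with $\|\nabla^2F(W)\|\le L_F$ and $\|\nabla^2F(W)-\nabla^2F(W')\|\le L_H\|W-W'\|$ for all $W,W'$.
\end{assumption}

Assumption~\ref{as:hess} concerns $F$ alone, so results based on it also cover single-level problems.

\begin{theorem}\label{thm:convex}
Let $F$ be convex, with $\|\nabla F\|_*\le\Gamma$ on $W_0+R\B$. One $\delta$-accurate epoch of Algorithm~\ref{alg:wd} with radius $R$ gives
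$F(W_T)-\min_{W_0+R\B}F\le3\delta R+\mathcal E$, where
\begin{align}
\mathcal E&\le\frac{8\rho R^2}{T+1}+\frac{2c_q^2\Lambda L_f(C_g+8L_gR\ln T)^2R^2}{T^{1+2/q}}&&\text{under Assumption~\ref{as:smooth}},\label{eq:Ecomp}\\
\mathcal E&\le\frac{2\Lambda\bigl(L_FR^2+9L_HR^3\ln(T+1)\bigr)}{T^2}&&\text{under Assumption~\ref{as:hess}}.\label{eq:Ehess}
\end{align}
\end{theorem}

\begin{remark}[Parameter choice and complexity]
With exact gradients, a polynomially small $\delta$ makes $3\delta R$ negligible and keeps $\Lambda$ polylogarithmic. The epoch uses only $R$, $T$ and $\delta$. One run therefore satisfies the bounds for every representation \eqref{eq:problem} of $F$ and every inner norm at once.
\end{remark}

In the next theorem $F$ need not be convex.

\begin{theorem}\label{thm:comp}
Suppose Assumptions~\ref{as:gap}--\ref{as:cvx} hold and $0<\epsilon\le\min\{C_fC_g,\sqrt{\rho\Delta}\}$. Set
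\[
\nu=\lceil\log_2(1+L/\rho)\rceil,\qquad\delta=\frac{\epsilon}{54(\nu+1)},\qquad r_0=\frac\delta\rho,\qquad\Gamma=C_fC_g .
\]
Let $T\ge15$ be the least integer with $\rho T^{1+2/q}\ge2c_q^2\Lambda L(1+8\ln T)^2$. Run epochs of Algorithm~\ref{alg:wd} with radius $r_0$ until one returns $\|M_T\|_*\le\epsilon/2$. Then run $\nu$ more epochs with radii $r_0/2,\dots,r_0/2^\nu$. If the run is $\delta$-accurate, its last iterate satisfies $\|\nabla F\|_*\le\epsilon$, and the number of rounds is at most
\[
163(\nu+1)\frac{\rho\Delta}{\epsilon^2}\,T=\tO\Bigl(\frac{\rho\Delta}{\epsilon^2}\Bigl(1+\frac{c_q^2L}{\rho}\Bigr)^{q/(q+2)}\Bigr).
\]
\end{theorem}

\begin{remark}[Complexity]
For the Euclidean inner norm this is $\tO(\sqrt{\rho(\rho+L)}\Delta\epsilon^{-2})$. Since $L_g$ may be enlarged, affine inner maps are covered with $\rho=\epsilon^2/\Delta$. In robust federated learning with bounded losses, $f^k(y)=\exp(y/\lambda)$ can be continued linearly above the range of the losses. Then $L/\rho=C_g^2/(\lambda L_g)$, so the gain over Muon grows as $\lambda$ decreases.
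\end{remark}

\subsection{Convergence Properties of AcCoMuon-MP}

\begin{theorem}\label{thm:hess}
Suppose Assumptions~\ref{as:gap} and~\ref{as:hess} hold and $0<\epsilon\le\min\{L_F^2/L_H,\ \Delta^{2/3}L_H^{1/3}\}$. Set
\[
\delta=\frac\epsilon{12},\qquad r=\sqrt{\frac{\epsilon}{3L_H}},\qquad\Gamma=\sqrt{2L_F\Delta}+L_Fr,\qquad T=\Bigl\lceil\sqrt{\Lambda r(L_F+L_Hr)/\delta}\,\Bigr\rceil .
\]
Run epochs of Algorithm~\ref{alg:mp} until one returns $\|M_T\|_*\le\epsilon/2$. If the run is $\delta$-accurate, that epoch has $\|\nabla F(\bar Y)\|_*\le\epsilon$, and the number of rounds is at most
\[
\Bigl(1+\frac{4\Delta}{r\epsilon}\Bigr)T=\tO\bigl(L_F^{1/2}L_H^{1/4}\Delta\,\epsilon^{-7/4}\bigr).
\]
\end{theorem}

\subsection{Sample Complexity}\label{sec:samples}

The next assumption describes the oracles used by FedCoMuon-VR \cite{yan26}, with the constants merged.

\begin{assumption}[Stochastic oracles]\label{as:stoch}
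The inner norm is Euclidean. For each $\phi\in\{g^k,\nabla g^k,\nabla f^k\}$, client $k$ can draw independent samples $\xi$ and evaluate an unbiased estimate $\phi(\cdot\,;\xi)$ at two points. In the Euclidean or Frobenius norm, this estimate has variance at most $\sigma^2$ and is mean-square $\bar L$-Lipschitz. Distances between arguments are spectral for $g^k,\nabla g^k$ and Euclidean for $\nabla f^k$.
\end{assumption}

\begin{theorem}\label{thm:samples}
Add Assumptions~\ref{as:smooth} and~\ref{as:stoch} to Theorem~\ref{thm:comp} or Theorem~\ref{thm:hess}, and let $\theta\in(0,1)$. The clients can compute their estimates so that, with probability at least $1-\theta$, the run is $\delta$-accurate and each client draws $\tO(n\,\epsilon^{-3})$ samples. The hidden factor is polynomial in the constants of the assumptions and polylogarithmic in $K$, $N$, $1/\epsilon$ and $1/\theta$.
\end{theorem}

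Thus a Lipschitz Hessian lowers the $O(\epsilon^{-3})$ rounds of \cite{yan26} and the $\tO(\epsilon^{-2})$ rounds of \cite{huang22} to $\tO(\epsilon^{-7/4})$, at the same sample exponent.

\subsection{Lower Bounds}

The hard instances have identical clients, $f^k=f$ and $g^k=g$, and start at $0$. A \emph{call} returns the exact value and first derivative of $f$ or of $g$ at a point chosen by the method. One round of our algorithms takes two calls.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Fix positive values of the problem constants and a deterministic method that makes $T\ge1$ calls and outputs $\widehat W$. Each inequality below holds on some instance whose dimensions are polynomial in the parameters.
\begin{enumerate}
\item[(a)] For the inner norm $\ell_q$, linear $g$, convex $f$ and $C_g^2L_f\le L$,
\[
F(\widehat W)-\min_{R\B}F\ge\frac{cLR^2}{T^{1+2/q}\ln(T+1)} .
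\]
In the same class under Assumption~\ref{as:gap}, $\|\nabla F(\widehat W)\|_*^2\ge cL\Delta/(T^{1+2/q}\ln(T+1))$.
\item[(b)] For convex $F$ under Assumption~\ref{as:hess},
\[
F(\widehat W)-\min_{R\B}F\ge\frac{c}{\ln^2(T+1)}\min\Bigl\{\frac{L_FR^2}{T},\ \frac{L_FR^2+L_HR^3}{T^2}\Bigr\}.
\]
\item[(c)] Under Assumptions~\ref{as:gap}--\ref{as:cvx} with the Euclidean inner norm, $C_fL_g\le\rho$ and $C_g^2L_f\le L$: if $\epsilon^2\le c\rho\Delta$ and $T\le c\sqrt{\rho(\rho+L)}\Delta\epsilon^{-2}$, then $\|\nabla F(\widehat W)\|_*>\epsilon$.
\item[(d)] Under Assumptions~\ref{as:gap} and~\ref{as:hess}: if $\epsilon\le\min\{L_F^2/L_H,\ c\Delta^{2/3}L_H^{1/3}\}$ and $T\le cL_F^{1/2}L_H^{1/4}\Delta\epsilon^{-7/4}$, then $\|\nabla F(\widehat W)\|_*>\epsilon$.
\end{enumerate}
\end{theorem}

These bounds match the four rows of Table~\ref{tab:rates}. Part (a) also shows that the exponent $q/(q+2)$ in Theorem~\ref{thm:comp} cannot be lowered. For $q>2$, we prove tightness of that theorem only at $\rho=\epsilon^2/\Delta$.

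\begin{remark}[Cotype determines the rate]
Let $\mathcal Y$ be an infinite-dimensional Banach space, and let $q_{\mathcal Y}$ be the infimum of its cotypes. By the Maurey--Pisier theorem \cite{maurey76}, $\mathcal Y$ contains a $2$-isomorphic copy of $\ell_{q_{\mathcal Y}}^d$ for every $d$. Consider convex outer functions and affine inner maps into finite-dimensional subspaces of $\mathcal Y$. By Theorems~\ref{thm:convex} and~\ref{thm:lower}(a), the supremum of the exponents $\alpha$ for which the rate $\tO(T^{-\alpha})$ is attainable equals $1+2/q_{\mathcal Y}$. In particular, the exponent of Muon can be improved if and only if $\mathcal Y$ has finite cotype.
\end{remark}

\section{Conclusion}

The lower bound that forbids acceleration in the spectral norm relies on curvature that changes at every step. Convex outer functions on spaces of finite cotype, and Lipschitz Hessians, both limit this behavior, and one modification of the orthogonalization in Muon exploits both. Our results are theoretical, and the new orthogonalization costs more at the server than one polar factor. A cheaper implementation, and tight non-convex bounds for all $\rho$ when $q>2$, remain open.

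\appendix

\section{Analysis of the Stable Orthogonalization}

\begin{lemma}[Relative increments]\label{lem:increments}
Let $P_0=\mu I$ and $P_t=P_{t-1}+E_t$ with $0\preceq E_t\preceq P_{t-1}$. If $P_T\preceq\bar pI$, then
\[
\Bigl\|\sum_{t=1}^TP_{t-1}^{-1/2}E_tP_{t-1}^{-1/2}\Bigr\|^{1/2}\le\frac{\sqrt2}{\pi}\Bigl(4+\ln\frac{\bar p}\mu\Bigr).
\]
\end{lemma}

\begin{proof}
Fix $s>0$. Put $A=P_{t-1}+sI$ and $C=A^{-1/2}E_tA^{-1/2}$, so that $0\preceq C\preceq I$. Then
\[
A^{-1}-(A+E_t)^{-1}=A^{-1/2}C(I+C)^{-1}A^{-1/2}\succeq\tfrac12A^{-1}E_tA^{-1}.
\]
The left side telescopes in $t$. Hence, for a unit vector $v$,
\[
\sum_t\|E_t^{1/2}(P_{t-1}+sI)^{-1}v\|_2^2\le\frac2{\mu+s}-\frac2{\bar p+s}\le\frac{2\bar p}{(\mu+s)(\bar p+s)} .
\]
Now use $P^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}(P+sI)^{-1}ds$ and Minkowski's integral inequality:
\[
\Bigl(\sum_t\|E_t^{1/2}P_{t-1}^{-1/2}v\|_2^2\Bigr)^{1/2}\le\frac{\sqrt2}\pi\int_0^\infty\sqrt{\frac{\bar p}{s(\mu+s)(\bar p+s)}}\,ds .
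\]
The integrand is at most $(s\mu)^{-1/2}$ on $(0,\mu)$, at most $1/s$ on $(\mu,\bar p)$, and at most $\bar p^{1/2}s^{-3/2}$ on $(\bar p,\infty)$. These pieces contribute $2$, $\ln(\bar p/\mu)$ and $2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orth}]
Write $\|Z\|_t^2=\tr(Z^\top P_tZ)+\tr(ZQ_tZ^\top)$ and $p_t=\tr P_t+\tr Q_t$. Set $\|\cdot\|_{-1}=\|\cdot\|_0$ and $\Theta_0(Z)=\|Z\|_0^2$. Since $\|D_t\|\le2$, the updates give
\begin{equation}\label{eq:metric}
\|Z\|_{t-1}^2\le\|Z\|_t^2\le2\|Z\|_{t-1}^2,\qquad p_t-p_{t-1}=\tfrac14\|D_t\|_{t-1}^2 .
\end{equation}
Since $\Theta_t$ is quadratic, the choice of $Z_t$ gives, for all $Z\in\B$,
\begin{equation}\label{eq:growth}
\Theta_t(Z)\ge\Theta_t(Z_t)+\|Z-Z_t\|_{t-1}^2-e_t ,
\end{equation}
where $e_0=0$ and $e_t=p_T/(2T)$ for $t\ge1$. By \eqref{eq:metric}, $\|D_t\|_{t-2}^2\ge2(p_t-p_{t-1})$. Therefore
\[
\Theta_t(Z_t)\ge w_t\ip{G_t}{Z_t}+\Theta_{t-1}(Z_t)\ge w_t\ip{G_t}{Z_t}+\Theta_{t-1}(Z_{t-1})+2(p_t-p_{t-1})-e_{t-1}.
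\]
Taking $Z=-\polar(M_T)$ in \eqref{eq:growth} gives $\Theta_T(Z_T)\le-\|M_T\|_*+p_T+e_T$. We sum over $t$ and use $\sum_te_t=p_T/2$:
\[
\sum_tw_t\ip{G_t}{Z_t}+\|M_T\|_*+\tfrac12p_T\le2p_0=\delta .
\]
This proves \eqref{eq:align}. The first sum is at least $-(\Gamma+\delta)$, so also $p_T\le\bar p:=2(\Gamma+2\delta)$.

We have $D_tD_t^\top=4P_{t-1}^{-1/2}(P_t-P_{t-1})P_{t-1}^{-1/2}$, and likewise for $D_t^\top D_t$ and $Q_t$. Since $2\sqrt2<\pi$, Lemma~\ref{lem:increments} yields
\[
\max\Bigl\{\Bigl\|\sum_tD_tD_t^\top\Bigr\|,\ \Bigl\|\sum_tD_t^\top D_t\Bigr\|\Bigr\}\le v:=\Bigl(4+\ln\bigl(4N(2+\Gamma/\delta)\bigr)\Bigr)^2 .
\]
The same bound holds for the sums over $t\ge s$. Under this bound, the tail inequality for matrix Rademacher series \cite[Theorem~4.1.1]{tropp15} states that $\Pr(\|\sum_{t\ge s}\varepsilon_tD_t\|^2\ge u)\le Ne^{-u/(2v)}$. Integrating $\min\{1,Ne^{-u/(2v)}\}$ over $u>0$ gives $2v(1+\ln N)=\Lambda$.
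\end{proof}

For a sequence of linear maps or bilinear forms, let $\TV(H)=\|H_1\|+\sum_{t=2}^T\|H_t-H_{t-1}\|$.

\begin{lemma}[Slowly varying curvature]\label{lem:transfer}
Suppose \eqref{eq:stable} holds. For all bilinear forms $H_t$ and all linear maps $J_t$ into $(\R^d,|\cdot|)$, which may depend on the whole run,
\[
\sum_{t=1}^TH_t[D_t,D_t]\le\Lambda\,\TV(H),\qquad\sum_{t=1}^T|J_tD_t|^2\le c_q^2\Lambda\,T^{1-2/q}\,\TV(J)^2 .
\]
\end{lemma}

\begin{proof}
Let $X_s=\sum_{t\ge s}\varepsilon_tD_t$, $H_0=0$ and $J_0=0$. Exchanging sums and using independence of the signs,
\[
\sum_tH_t[D_t,D_t]=\sum_s\sum_{t\ge s}(H_s-H_{s-1})[D_t,D_t]=\sum_s\E(H_s-H_{s-1})[X_s,X_s]\le\Lambda\,\TV(H).
\]
Similarly, $\sum_t\varepsilon_tJ_tD_t=\sum_s(J_s-J_{s-1})X_s$. By Minkowski's inequality, this vector has root mean square norm at most $\sqrt\Lambda\,\TV(J)$. Cotype gives $(\sum_t|J_tD_t|^q)^{1/q}\le c_q\sqrt\Lambda\,\TV(J)$, and H\"older's inequality finishes the proof.
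\end{proof}

\section{Convergence Analysis of the AcCoMuon Algorithm}

Let $B_F(X,Y)=F(X)-F(Y)-\ip{\nabla F(Y)}{X-Y}$.

\begin{lemma}[Compositional curvature]\label{lem:curv}
Under Assumption~\ref{as:smooth},
\[
B_F(Y+X,Y)\le\frac{L_f}{2K}\sum_{k=1}^K|\nabla g^k(Y)X|^2+\frac\rho2\|X\|^2 .
\]
If Assumption~\ref{as:cvx} also holds, then $B_F(Y+X,Y)\ge-\frac\rho2\|X\|^2$.
\end{lemma}

\begin{proof}
Fix $k$, and put $u=g^k(Y)$ and $J=\nabla g^k(Y)$. Since $|g^k(Y+X)-u-JX|\le\frac{L_g}2\|X\|^2$, the values $f^k(g^k(Y+X))$ and $f^k(u+JX)$ differ by at most $\frac\rho2\|X\|^2$. The quantity $f^k(u+JX)-f^k(u)-\ip{\nabla f^k(u)}{JX}$ is at most $\frac{L_f}2|JX|^2$, and it is nonnegative if $f^k$ is convex. Average over $k$.
\end{proof}

Consider a $\delta$-accurate epoch of Algorithm~\ref{alg:wd}. All $W_t$ and $Y_t$ lie in $W_0+r\B$. Moreover,
\begin{equation}\label{eq:geometry}
W_t-Y_t=\gamma_trD_t,\qquad\|W_{t-1}-Y_t\|\le2\gamma_tr,\qquad\sum_{t<T}\|Y_{t+1}-Y_t\|\le\sum_{t<T}\frac{8r}{t+1}\le8r\ln T .
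\end{equation}
Put $A_t=t(t+1)/2$, so that $\gamma_t=t/A_t$, $w_t=t/A_T$ and $A_t\gamma_t^2\le2$. Define
\[
\psi_t(U)=F(Y_t)+\ip{\nabla F(Y_t)}{U-Y_t},\qquad\psi=\sum_tw_t\psi_t,\qquad\mathcal E=\frac1{A_T}\sum_tA_tB_F(W_t,Y_t).
\]
The slope of the affine function $\psi$ is within $\delta$ of $M_T$ in nuclear norm. Hence
\begin{equation}\label{eq:slope}
\psi(U)\ge\psi(W_0)-(\|M_T\|_*+\delta)\|U-W_0\| .
\end{equation}

\begin{lemma}[One epoch]\label{lem:epoch}
Let $\omega\ge0$ satisfy $B_F(X,Y)\ge-\frac\omega2\|X-Y\|^2$ for all $X,Y$. Then
\[
F(W_T)\le\psi(W_0)-r\|M_T\|_*+2\delta r+\mathcal E+\frac{8\omega r^2}{T+1}.
\]
Under Assumption~\ref{as:smooth}, $\mathcal E$ satisfies \eqref{eq:Ecomp} with $R=r$. If $F$ is convex and Assumption~\ref{as:hess} holds, $\mathcal E$ satisfies \eqref{eq:Ehess} with $R=r$.
\end{lemma}

\begin{proof}
We have $A_tW_t=A_{t-1}W_{t-1}+t(W_0+rZ_t)$, and $\psi_t$ is affine. Thus
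\[
A_tF(W_t)=A_{t-1}\psi_t(W_{t-1})+t\,\psi_t(W_0)+tr\ip{\nabla F(Y_t)}{Z_t}+A_tB_F(W_t,Y_t).
\]
By \eqref{eq:geometry}, $A_{t-1}\psi_t(W_{t-1})\le A_{t-1}F(W_{t-1})+4\omega r^2$. Sum over $t$ and divide by $A_T$. Accuracy and \eqref{eq:align} give $\sum_tw_t\ip{\nabla F(Y_t)}{Z_t}\le-\|M_T\|_*+2\delta$, which proves the first claim.

Under Assumption~\ref{as:smooth}, put $J_t^k=\nabla g^k(Y_t)$. Lemma~\ref{lem:curv} gives
\[
A_tB_F(W_t,Y_t)\le\frac{L_fr^2}K\sum_k|J_t^kD_t|^2+4\rho r^2 .
\]
By \eqref{eq:geometry}, $\TV(J^k)\le C_g+8L_gr\ln T$. Lemma~\ref{lem:transfer} and $A_T\ge T^2/2$ now give \eqref{eq:Ecomp}.

Under Assumption~\ref{as:hess} with $F$ convex, put $H_t=\nabla^2F(Y_t)$, which is positive semidefinite. Taylor's formula gives
\[
A_tB_F(W_t,Y_t)\le\frac{A_t\gamma_t^2r^2}2H_t[D_t,D_t]+\frac{A_tL_H}6(2\gamma_tr)^3\le r^2H_t[D_t,D_t]+\frac{16L_Hr^3}{3(t+1)} .
\]
Here $\TV(H)\le L_F+8L_Hr\ln T$. Lemma~\ref{lem:transfer} and $\Lambda\ge16/3$ give \eqref{eq:Ehess}.
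\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Convexity gives $F\ge\psi$. By \eqref{eq:slope}, $\min_{W_0+R\B}F\ge\psi(W_0)-R\|M_T\|_*-\delta R$. Apply Lemma~\ref{lem:epoch} with $\omega=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
By Lemma~\ref{lem:curv} we may take $\omega=\rho$. Every epoch has $\rho r\le\delta$, so $L_gr\le\delta/C_f\le C_g$. The choice of $T$ then gives
\[
\mathcal E+\frac{8\rho r^2}{T+1}\le\rho r^2+\frac{16\rho r^2}{T+1}\le2\delta r .
\]
Lemma~\ref{lem:epoch} becomes
\begin{equation}\label{eq:I}
F(W_T)\le\psi(W_0)-r\|M_T\|_*+4\delta r .
\end{equation}
Since $\psi(W_0)\le F(W_0)+\rho r^2/2$, we obtain the descent inequality
\begin{equation}\label{eq:II}
F(W_0)-F(W_T)\ge r(\|M_T\|_*-5\delta).
\end{equation}
Next let $\|U-W_T\|\le s\le r$. Then $\|U-Y_t\|\le3r$ for all $t$, so $F(U)\ge\psi(U)-\frac92\delta r$. Also $\|U-W_0\|\le r+s$. Combining this with \eqref{eq:slope} and \eqref{eq:I} gives
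\begin{equation}\label{eq:III}
F(W_T)-F(U)\le s\|M_T\|_*+11\delta r .
\end{equation}

\emph{Number of epochs.} By \eqref{eq:II}, an epoch of radius $r_0$ with $\|M_T\|_*>\epsilon/2$ lowers $F$ by at least $r_0\epsilon/3$. The total number of epochs is therefore at most $3\Delta/(r_0\epsilon)+1+\nu\le163(\nu+1)\rho\Delta/\epsilon^2$.

\emph{Stationarity.} Suppose an epoch of radius $r$ returns $M_T$, and the next has radius $r/2$ and returns $M_T'$. Apply \eqref{eq:II} to the second epoch. Apply \eqref{eq:III} to the first, with $s=r/2$ and $U$ the last iterate of the second. Together they give $\|M_T'\|_*\le\|M_T\|_*+27\delta$. The final epoch thus has $\|M_T\|_*\le\epsilon/2+27\nu\delta$, and its radius satisfies $(\rho+L)r\le\delta$.

For that epoch take $U=W_T-r\polar(\nabla F(W_T))$. Smoothness gives $F(W_T)-F(U)\ge r\|\nabla F(W_T)\|_*-\delta r/2$. By \eqref{eq:III} with $s=r$,
\[
\|\nabla F(W_T)\|_*\le\epsilon/2+27\nu\delta+12\delta\le\epsilon .\qedhere
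\]
\end{proof}

\section{Convergence Analysis of the AcCoMuon-MP Algorithm}

\begin{lemma}[One epoch]\label{lem:mp}
Under Assumption~\ref{as:hess}, a $\delta$-accurate epoch of Algorithm~\ref{alg:mp} with $\|\nabla F(Y_t)\|_*\le\Gamma$ for all $t$ satisfies
\begin{align*}
F(W_T)-F(W_0)&\le-r\|M_T\|_*+2\delta r+\Lambda r^2(L_F+L_Hr)/T^2,\\
\|\nabla F(\bar Y)\|_*&\le\|M_T\|_*+\delta+L_Hr^2 .
\end{align*}
\end{lemma}

\begin{proof}
Let $H_t=\nabla^2F(Y_t)$. Since $Y_{t+1}-Y_t=\eta(\frac32Z_t-\frac12Z_{t-1})$, we have $\TV(H)\le L_F+2L_Hr$. Expand $F$ around $Y_t$ at the two points
\[
W_t=Y_t+\eta(Z_t-\tfrac12Z_{t-1}),\qquad W_{t-1}=Y_t-\tfrac\eta2Z_{t-1}.
\]
The quadratic terms differ by $\frac{\eta^2}2H_t[Z_t,D_t]$. The remainders total at most $\frac{L_H\eta^3}6(\frac{27}8+\frac18)\le L_H\eta^3$. Hence
\[
F(W_t)-F(W_{t-1})\le\eta\ip{\nabla F(Y_t)}{Z_t}+\frac{\eta^2}4\bigl(H_t[Z_t,Z_t]-H_t[Z_{t-1},Z_{t-1}]+H_t[D_t,D_t]\bigr)+L_H\eta^3 .
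\]
We sum over $t$. By \eqref{eq:align} and accuracy, the linear terms total at most $-r\|M_T\|_*+2\delta r$. With $H_0=0$ and $C_s=H_s-H_{s-1}$,
\[
\sum_t\bigl(H_t[Z_t,Z_t]-H_t[Z_{t-1},Z_{t-1}]\bigr)=\sum_s\bigl(C_s[Z_T,Z_T]-C_s[Z_{s-1},Z_{s-1}]\bigr)\le2\TV(H).
\]
By Lemma~\ref{lem:transfer} and $\Lambda\ge4$, the nonlinear terms total at most
\[
\frac{r^2}{T^2}\Bigl(\frac{\Lambda+2}4(L_F+2L_Hr)+L_Hr\Bigr)\le\frac{\Lambda r^2(L_F+L_Hr)}{T^2}.
\]
This proves the first inequality.

The points $Y_t$ and $\bar Y$ lie in $W_0+r\B$. On this ball, $\nabla F$ is within $L_Hr^2/2$ of its linearization at $W_0$, in nuclear norm. The linearization commutes with averaging, so $\|\nabla F(\bar Y)-\frac1T\sum_t\nabla F(Y_t)\|_*\le L_Hr^2$. Accuracy gives the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hess}]
Suppose the center of an epoch has $F(W_0)\le F(W^{\rm init})$. A step of length $\|\nabla F(W_0)\|_*/L_F$ along $-\polar(\nabla F(W_0))$ lowers $F$ by at least $\|\nabla F(W_0)\|_*^2/(2L_F)$. Hence $\|\nabla F(W_0)\|_*\le\sqrt{2L_F\Delta}$, and $\Gamma$ bounds the gradients in this epoch.

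If $\|M_T\|_*>\epsilon/2$, Lemma~\ref{lem:mp} and the choice of $T$ show that $F$ falls by at least $r(\epsilon/2-3\delta)=r\epsilon/4$. The supposition therefore holds for every epoch by induction, and there are at most $1+4\Delta/(r\epsilon)$ epochs. In the last one, $\|\nabla F(\bar Y)\|_*\le\epsilon/2+\epsilon/12+\epsilon/3<\epsilon$. In the stated range of $\epsilon$, the number of epochs is $O(\Delta L_H^{1/2}\epsilon^{-3/2})$ and $T=O(\sqrt{\Lambda L_F}\,(L_H\epsilon)^{-1/4})$.
\end{proof}

\section{Analysis of the Sample Complexity}

We use the median-of-means estimator \cite{ny83,hsu16}. From $O((1+v/a^2)\log(2/\theta))$ independent samples of a Euclidean random vector with variance at most $v$, it estimates the mean within $a$ with probability at least $1-\theta$. We arrange these estimates in a binary tree, as in \cite{asi21}.

\begin{lemma}[Tracking along a path]\label{lem:track}
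Let $\phi$ be one of the maps in Assumption~\ref{as:stoch}, and let $x_0,\dots,x_{S-1}$ be chosen adaptively. There is an online estimator that, with probability at least $1-\theta$, is within $a$ of $\phi(x_s)$ for all $s$. It draws $\tO(S+(\sigma^2+\sigma\bar L\mathcal L)/a^2)$ samples, where $\mathcal L$ is the length of the path.
\end{lemma}

\begin{proof}
Let $h=1+\lceil\log_2S\rceil$. Estimate $\phi(x_0)$ directly. For $s\ge1$, let $2^i$ be the largest power of two dividing $s$, and put $s'=s-2^i$. Estimate $\phi(x_s)-\phi(x_{s'})$ from fresh samples of $\phi(x_s;\xi)-\phi(x_{s'};\xi)$, and add the stored estimate of $\phi(x_{s'})$. Use accuracy $a/h$ and failure probability $\theta/S$ each time, conditionally on the past. Every output is a sum of at most $h$ such estimates, so a union bound proves the accuracy claim.

Let $d_s$ be the distance from $x_{s'}$ to $x_s$. The sampled difference has variance at most $\min\{4\sigma^2,\bar L^2d_s^2\}\le2\sigma\bar Ld_s$. For each fixed $i$ the intervals $[s',s]$ are disjoint, so $\sum_sd_s\le h\mathcal L$. Summing the sample sizes finishes the proof.
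\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:samples}]
Let $S$ be the round bound of the relevant theorem, and stop after at most $S$ rounds. Put $a=\delta/(\sqrt nC_f+C_g+C_gL_f)$. Each client runs three copies of Lemma~\ref{lem:track}, with accuracy $a$ and failure probability $\theta/(3K)$. Two of them track $u\approx g^k(Y)$ and $J\approx\nabla g^k(Y)$ along the query points. The third tracks $v\approx\nabla f^k(u)$ along the successive values of $u$. The client projects $v$ onto the ball of radius $C_f$, which does not increase its error, and sends $J^*v$, where $J^*$ is the adjoint of $J$.

Suppose all trackers succeed. The nuclear-norm error of each message is at most
\[
\sqrt n\,\|J-\nabla g^k(Y)\|_F\,|v|+C_g|v-\nabla f^k(u)|+C_gL_f|u-g^k(Y)|\le\delta ,
\]
so the run is $\delta$-accurate. An epoch of radius $r$, including the move to the next center, adds $O(r\ln(T+1))$ to the length of the query path. By the epoch counts above, the total length is $\mathcal L=\tO(\Delta/\epsilon)$. The path of $u$ has length at most $C_g\mathcal L+2aS$. Each client therefore draws
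\[
\tO\Bigl(S+\frac{\sigma\bar LS}{a}+\frac{\sigma^2+\sigma\bar L(1+C_g)\Delta/\epsilon}{a^2}\Bigr)
\]
samples. Since $S=\tO(\epsilon^{-2})$ and $1/a=\tO(\sqrt n/\epsilon)$, this is $\tO(n\epsilon^{-3})$.
\end{proof}

\section{Proof of the Lower Bounds}

In this section $O(\cdot)$ and $\asymp$ hide absolute constants only.

\begin{lemma}[A local smooth maximum]\label{lem:max}
For $\gamma>0$ and $d\ge2$, put $p=4+\lceil\ln d\rceil$. There is a convex $C^3$ function $\varsigma$ on $\R^d$ with the following properties.
\begin{enumerate}
\item[(i)] $\max_iy_i\le\varsigma(y)\le\max_iy_i+\gamma$, and $\nabla\varsigma(y)$ is a probability vector.
\item[(ii)] Coordinates with $y_i<\max_jy_j-\gamma$ have zero partial derivative. The value and the gradient are determined by the other coordinates.
\item[(iii)] With respect to $\ell_\infty$, the second and third derivatives have norms $O(p/\gamma)$ and $O(p^2/\gamma^2)$.
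\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varsigma(y)$ be the unique $s$ with $\sum_iz_i^p=1$, where $z_i=(1+(y_i-s)/\gamma)_+$. It lies in the interval in (i), it is $C^3$ by the implicit function theorem, and (ii) is immediate. For $j=1,2,3$, H\"older's inequality and $z_i\le1$ give $1\le\sum_iz_i^{p-j}\le d^{j/p}\le e^3$. Differentiating along a direction $x$ with $\|x\|_\infty\le1$ gives
\begin{align*}
s'\sum_iz_i^{p-1}&=\sum_iz_i^{p-1}x_i,\qquad\qquad s''\sum_iz_i^{p-1}=\frac{p-1}\gamma\sum_iz_i^{p-2}(x_i-s')^2,\\
s'''\sum_iz_i^{p-1}&=\frac{(p-1)(p-2)}{\gamma^2}\sum_iz_i^{p-3}(x_i-s')^3-\frac{3(p-1)}\gamma s''\sum_iz_i^{p-2}(x_i-s').
\end{align*}
So the gradient is a probability vector, $0\le s''\le O(p/\gamma)$, and $|s'''|\le O(p^2/\gamma^2)$. Polarization gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a) and (b)]
Let $m=n=d=T+1$, let $g(W)$ be the diagonal of $W$, and put $\gamma=R/(4d)$. For an ordering $i_1,\dots,i_d$, signs $\xi_t$ and a scale $G>0$, define
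\[
f(x)=G\,\varsigma\bigl(\xi_1x_{i_1}-2\gamma,\ \xi_2x_{i_2}-4\gamma,\ \dots,\ \xi_dx_{i_d}-2d\gamma,\ -R\bigr),
\]
using Lemma~\ref{lem:max} in dimension $d+1$. Calls to $g$ reveal nothing about the ordering or the signs. We may assume there are exactly $T$ calls to $f$, and we count $g(\widehat W)$ as query number $d$.

At the $t$-th query $x$, the adversary takes for $i_t$ an unused index with largest $|x_i|$, and chooses $\xi_t$ so that $\xi_tx_{i_t}=|x_{i_t}|$. The $t$-th argument of $\varsigma$ is then at least $-R/2$. Whatever is chosen later, every later argument is smaller by at least $2\gamma$. By (ii), the answer is determined by the choices made so far.

It follows that $F(\widehat W)\ge-GR/2$. Also $\|\nabla F(\widehat W)\|_*=G$, because the constant argument has weight zero. The diagonal matrix with entries $x_{i_t}=-R\xi_t$ lies in $R\B$ and has value at most $G(\gamma-R)$. Hence
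\[
F(\widehat W)-\min_{R\B}F\ge GR/4,\qquad F(0)-\inf F\le GR .
\]

For (a), we have $C_g=d^{1/q}$. Since $\|\cdot\|_\infty\le\|\cdot\|_q$, we have $L_f=O(Gpd/R)$. We may thus take $G\asymp LR/(pd^{1+2/q})$, which proves the first inequality. Choosing $R$ with $GR=\Delta$ proves the second.

For (b), the second and third derivatives of $F$ have norms $O(Gpd/R)$ and $O(Gp^2d^2/R^2)$. Take $G\asymp\min\{L_FR/(pd),\ L_HR^2/(pd)^2\}$. The gap is then at least of order $p^{-2}\min\{L_FR^2/T,\ L_HR^3/T^2\}$. On convex quadratics in Euclidean space of dimension $O(T)$, every deterministic first-order method has worst-case gap at least $cL_FR^2/T^2$ \cite{ny83}. These are instances with $n=1$ and constant Hessian. The larger of the two bounds gives (b).
\end{proof}

For the non-convex bounds, fix smooth nondecreasing functions $\Psi$ and $\Phi$. We require $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[\frac12,\infty)$. We require $\Phi\ge0$, with $\Phi'$ compactly supported and equal to $1$ on $[-1,1]$. Put
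\[
h(a,b)=\int_0^{-b}\Psi(z)\,dz-\Psi(a)\Phi(b).
\]
This function is bounded below and nonincreasing in each variable, and its derivatives of orders one to three are bounded. It vanishes with its gradient at $(0,0)$. Also $\partial_bh(a,b)\le-1$ whenever $a\ge\frac12$ and $b\le1$.

For $x\in\R^{S\times3\ell}$, let $b_s$ and $a_s$ be the averages of the first and last $\ell$ entries of row $s$, and set $a_0=1$. Define $E=E_1+E_2$ by
\[
E_1(x)=\sum_{s=1}^S\sum_{i<3\ell}\chi(x_{s,i+1}-x_{s,i}),\qquad E_2(x)=\sum_{s=1}^Sh(a_{s-1},b_s).
\]
Here $\chi(0)=0$, and $\chi'(z)$ is either $\ell z$ (the quadratic case) or $\ell z$ clipped to $[-1,1]$ (the Lipschitz case).

\begin{lemma}[Large gradient before the last block]\label{lem:chain}
If $a_S=0$, then $\|\nabla E(x)\|_F\ge1/(8\sqrt{3\ell})$.
\end{lemma}

\begin{proof}
Let $s$ be the first index with $a_s<\frac12$. It suffices to show that row $s$ of the gradient has $\ell_1$ norm at least $\frac18$. Suppose it does not. Its entries are $\tau_{i-1}-\tau_i-\varphi_i$, where $\tau_i=\chi'(x_{s,i+1}-x_{s,i})$, $\tau_0=\tau_{3\ell}=0$, and $\varphi_i=-\partial E_2/\partial x_{s,i}\ge0$.

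Summing the entries gives $\sum_i\varphi_i<\frac18$. Since $\sum_i\varphi_i\ge-\partial_bh(a_{s-1},b_s)$ and $a_{s-1}\ge\frac12$, this forces $b_s>1$. Partial sums give $|\tau_i|<\frac14$, so neighboring entries of row $s$ of $x$ differ by less than $1/(4\ell)$. Therefore $|a_s-b_s|<\frac12$, which contradicts $a_s<\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c) and (d)]
Take $n=1$, so the spectral and nuclear norms are Euclidean, and let $m=3S\ell+T+1$. For orthonormal vectors $u_{s,i}$ and a scale $r>0$, put
\[
x_{s,i}(W)=\sqrt\ell\,\ip{u_{s,i}}{W}/r,\qquad F_j(W)=16\epsilon r\,E_j(x(W)),\qquad F=F_1+F_2 .
\]
The function $F_1$ is convex and $O(\epsilon\ell^2/r)$-smooth. The averages $a_s,b_s$ are orthonormal coordinates of $W/r$, and each occurs in at most one term of $E_2$. So $F_2$ is $O(\epsilon/r)$-smooth and has an $O(\epsilon/r^2)$-Lipschitz Hessian. Also $F(0)-\inf F=O(\epsilon rS)$. By Lemma~\ref{lem:chain}, $\|\nabla F(W)\|_*\ge2\epsilon/\sqrt3>\epsilon$ whenever $a_S=0$.

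\emph{The adversary.} Split each row into $\ell+2$ groups: the first $\ell$ entries, then $\ell$ single entries, then the last $\ell$ entries. Order the groups row by row. Every term of $E$ involves at most two consecutive groups. Apart from $h(1,b_1)$, which involves only the first group, each term vanishes with its gradient when its groups are zero. So if $x$ is zero on groups $t,t+1,\dots$, the gradients of $E_1$ and $E_2$ are supported on groups $1,\dots,t$.

At call $t$, the adversary chooses the vectors of group $t$ orthogonal to all earlier vectors and to the first $t$ queries. After the output, it chooses the remaining vectors orthogonal to the earlier ones, to all queries and to $\widehat W$. The values and gradients of $F_1$ and $F_2$ at each query depend only on vectors already chosen. If $T\le S\ell$, then $a_S=0$ at $\widehat W$, and the method fails.

\emph{Part (d).} Use the quadratic $\chi$, with $g=F$ and $f$ the identity. For a large absolute constant $C$, set
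\[
r=C\sqrt{\epsilon/L_H},\qquad\ell=\bigl\lfloor(L_F^2/(L_H\epsilon))^{1/4}\bigr\rfloor,\qquad S=\lfloor\Delta/(C\epsilon r)\rfloor .
\]
For small $c$, both integers are positive. Assumptions~\ref{as:gap} and~\ref{as:hess} hold, and $S\ell\asymp L_F^{1/2}L_H^{1/4}\Delta\epsilon^{-7/4}$.

\emph{Part (c).} Use the Lipschitz $\chi$. Let $G$ be a common Lipschitz constant of $F_1$ and $F_2$; it does not depend on the choice of the vectors. Set $r=C\epsilon/\rho$ and $S=\lfloor\Delta/(C\epsilon r)\rfloor$. If $L\ge\rho$, take $\ell=\lfloor\sqrt{L/\rho}\rfloor$ and
\[
g(W)=\bigl(W,\ F_2(W)/G\bigr),\qquad f(y,z)=F_1(y)+Gz .
\]
Then $f$ is convex, $C_g=\sqrt2$, $C_f=\sqrt2G$, $L_g=O(\epsilon/(rG))$ and $L_f=O(\epsilon\ell^2/r)$. For large $C$ this gives $C_fL_g\le\rho$ and $C_g^2L_f\le L$. A call to $f$ or $g$ is a query to $F_1$ or $F_2$, so the adversary applies. If $L<\rho$, take $\ell=1$, $g=F$ and $f$ the identity. In both cases $S\ell\asymp\sqrt{\rho(\rho+L)}\Delta\epsilon^{-2}$.
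\end{proof}

\end{document}
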